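\documentclass[11pt]{article}
\usepackage{fullpage,times,url,booktabs}
\usepackage{amsthm,amsfonts,amsmath,amssymb,mathtools}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\relu}[1]{\left[#1\right]_+}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Enc}{Enc}
\DeclareMathOperator{\Dec}{Dec}

\title{Depth Separation for the Entire Lipschitz Class:\\ The Curse of Dimensionality on a Deformed Cube}
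\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the uniform distribution on the cube, depth 2 networks of polynomial width approximate every $1$-Lipschitz function to any fixed accuracy. We show that a change of coordinates with constant distortion destroys this property at depth 2 and preserves it at depth 3. We construct a volume-preserving bijection of $\R^d$ which, together with its inverse, is $\Ocal(1)$-Lipschitz. Under the uniform distribution on the image of the cube, \emph{every} $1$-Lipschitz function is approximated to any fixed accuracy by a depth 3 network of polynomial size. Yet for one $\Ocal(1)$-Lipschitz target, depth 2 ReLU networks of width $e^{cd}$, with arbitrary weights, improve on a constant predictor only by an exponentially small amount. A variant of the construction fits in the unit ball. The constant-accuracy separation of \citet{srv} uses exponentially many isolated clusters, on which the Lipschitz class is intractable at every depth. In our setting, one additional layer removes the curse of dimensionality for the whole class. We also prove that, at each fixed accuracy, depth 2 approximation withstands all deformations below a dimension-free threshold.
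\end{abstract}

\section{Introduction}

A second hidden layer can reduce the size of a neural network exponentially \citep{eldan,daniely}. In the first examples of this phenomenon, the target oscillates faster as the dimension $d$ grows. \citet{ses} therefore asked whether a separation remains possible when the Lipschitz constant, the accuracy and the radius of the domain are all fixed.

The answer depends on the input distribution. \citet{hsu} proved that under the uniform distribution on $[-1,1]^d$, every $1$-Lipschitz function is within $\varepsilon$ in $L_2$ of a depth 2 ReLU network of width $d^{\Ocal(1/\varepsilon^2)}$. \citet{srv} obtained an exponential separation under a different distribution, which consists of exponentially many small cubes at constant distance from one another. They interpret the contrast as evidence that a separating distribution must in some sense be far from uniform.

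The two distributions differ in a way that has nothing to do with depth. On the cube, Lipschitz continuity is a strong constraint: at fixed accuracy, the whole class lies near a space of polynomial dimension. On separated clusters, every Boolean labeling is $\Ocal(1)$-Lipschitz. A count of sign patterns \citep{bartlett} then shows that most such targets require ReLU networks of exponential size at every depth. Thus, in one example both depths handle the Lipschitz class, and in the other neither does. This leaves the following question open.

\begin{quote}
\emph{Suppose that the data has the same geometry as the uniform distribution on a cube, up to constant distortion. Is one hidden layer enough to approximate Lipschitz functions, or can the curse of dimensionality be caused by a lack of depth alone?}
\end{quote}

We show that a lack of depth alone can cause it.

\begin{theorem}[Informal version of Thm.~\ref{thm:main}]
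There is a volume-preserving, $\Ocal(1)$-bi-Lipschitz bijection $T:\R^d\to\R^d$ such that, under the uniform distribution on $T([-1,1]^d)$:
\begin{itemize}
\item Every $1$-Lipschitz function is within $\varepsilon$ in $L_2$ of a depth 3 ReLU network of width $d^{\Ocal(1/\varepsilon^2)}$.
\item For an $\Ocal(1)$-Lipschitz function of variance $1/2$, every depth 2 ReLU network of width at most $e^{cd}$ has mean squared error at least $1/2-3e^{-cd}$, regardless of its weights.
\end{itemize}
An analogous statement holds for a deformed box contained in the unit ball.
\end{theorem}

\begin{table}[t]
\centering\small
\caption{ReLU network size required by the hardest $\Ocal(1)$-Lipschitz target, at a small fixed $L_2$ accuracy. In the second and third rows a particular target separates the depths, but the class as a whole is hard at depth 3, by counting.}
\label{tbl}
\begin{tabular}{l|l|c|c|c}
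\toprule
Reference & Uniform distribution on & Radius & Depth 2 & Depth 3\\
\midrule
\citet{hsu} & The cube & $\sqrt d$ & Polynomial & Polynomial\\
\citet{srv} & $2^{\Omega(d)}$ separated cubes & $1$ & Exponential & Exponential\\
\citet{zhu} & $2^d$ separated cubes & $\Theta(\sqrt d)$ & Exponential & Exponential\\
\textbf{This paper} & One deformed cube & $\Theta(\sqrt d)$ & \textbf{Exponential} & \textbf{Polynomial}\\
\textbf{This paper} & One deformed box & $1$ & \textbf{Exponential} & \textbf{Polynomial}\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tbl} compares these settings. Our distribution has constant density on a contractible domain. Up to constant factors, it has the cube's concentration, isoperimetric and log-Sobolev constants. More generally, it has every property of the cube that survives measure-preserving maps of constant distortion. No assumption of this kind can therefore guarantee efficient depth 2 approximation of Lipschitz functions.

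The construction adapts two ideas of \citet{srv}. They append coordinates that move inputs apart without helping a shallow network, and they randomize an input without changing its label. Their appended coordinates are a random table on a discrete set, and their randomization takes place inside the proof. We need both to be carried out by a single Lipschitz map on a connected domain. We achieve this by winding the coordinates of the cube around circles, and recording the winding numbers in a sparse code modulo $4$ that masks its own input.

Sec.~\ref{sec:setting} gives the construction and the main theorem. Sec.~\ref{sec:lb} states the lower bound and outlines its proof, and Sec.~\ref{sec:ub} presents the upper bounds. Complete proofs are in Appendix~\ref{app}.

\subsection*{Our contributions}

\begin{itemize}
\item We prove an exponential depth 2 lower bound on a bi-Lipschitz image of a cube, and on a bi-Lipschitz image of a box inside the unit ball (Thm.~\ref{thm:lb}). The weights are unrestricted for piecewise linear activations, and may be exponentially large for any other activation of polynomial growth.
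\item On the same domains, we show that depth 3 networks of polynomial size approximate all $1$-Lipschitz functions at every fixed accuracy (Thms.~\ref{thm:main} and~\ref{thm:ub}). We know of no earlier distribution under which this class is polynomial at depth 3 and exponential at depth 2.
\item We show that the theorem of \citet{hsu} is stable under small deformations. For each accuracy there is a $\delta>0$, independent of $d$, such that polynomial depth 2 width suffices whenever $T-\mathrm{id}$ is $\delta$-Lipschitz (Thm.~\ref{thm:stable}).
\item We deduce that a dimension-free log-Sobolev inequality does not imply approximation of Lipschitz functions by polynomials of degree $o(d)$. We also deduce that inverting a shallow bi-Lipschitz generator efficiently can require an additional layer (Corollary~\ref{cor}).
\end{itemize}

\subsection*{Related work}

\paragraph{Separations at constant accuracy.}
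\citet{srv} prove a squared error lower bound of $1/400$ in the unit ball, for networks with exponentially bounded weights. \citet{safran26} separates adjacent depths of ReLU networks with unrestricted weights, using a distribution of exponential radius. \citet{bortolotto} treat Gaussian inputs, with a target that is not $\Ocal(1)$-Lipschitz.

The closest recent work is that of \citet{zhu}. For $1$-Lipschitz targets and unrestricted weights, they show that exponential separation first becomes possible at radius $\Theta(\sqrt d)$ for product distributions, and at radius $\Theta(d)$ for uniform cubes. Their first example has $2^d$ components. Their second has side length $\Theta(\sqrt d)$, and hence Poincar\'e constant $\Theta(d)$. We use their method of translated lines to handle unrestricted weights.

\paragraph{Approximating the whole Lipschitz class.}
The bound of \citet{hsu} comes from a trigonometric expansion, which we also use. \citet{bizeul} study polynomial approximation and regression of Lipschitz functions under log-concave measures. Strongly log-concave measures admit the same dimension-free approximation rate as the Gaussian, and for a log-concave measure this rate implies a log-Sobolev inequality \citep{gaussianrate}. Our example shows that a log-Sobolev inequality alone gives no dimension-free rate at all. \citet{pareek} show that smooth bi-Lipschitz generators have encoders of polynomial size, by simulating iterative algorithms with deep networks.

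\paragraph{Codes, bounded independence and invertible maps.}
Several of our tools are standard. Sparse linear maps with unique neighbors yield bounded independence \citep{siegel,mst}. Codes can hide a decodable signal from low-degree polynomials \citep{holmgren}. The proof of Lemma~\ref{lem:tv} follows the large and small variance dichotomy of \citet{gkm}, and the principle that bounded independence together with noise fools product tests \citep{hlv}. We turn an encoder and a decoder into a bijection by two additive coupling layers \citep{nice}, a device also used for bi-Lipschitz extension by \citet{mahabadi}.

\section{Setting and Main Result}\label{sec:setting}

\subsection{Preliminaries and notation}

\paragraph{Notation and terminology.}
We write $[n]=\{1,\dots,n\}$ and $\omega(t)=\exp(2\pi\ii t)$, and identify $\C$ with $\R^2$. The Euclidean norm is $\norm{\cdot}$, and $\norm{\cdot}_\mu$ is the $L_2(\mu)$ norm. For an integer vector $e$, $\wt(e)$ counts the entries not divisible by $4$. A bijection is $L$-bi-Lipschitz if it and its inverse are $L$-Lipschitz. Throughout, $d$ is sufficiently large, and implicit constants depend at most on the activation unless a subscript indicates otherwise. We use the Poincar\'e inequality $\operatorname{Var}F\le\E\norm{\nabla F}^2$ for the uniform distribution on $[-1,1]^d$.

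\paragraph{Neural networks.}
A depth 2 $\sigma$-network of width $w$ has the form $x\mapsto c_0+\sum_{j=1}^wc_j\sigma(\inner{w_j,x}+b_j)$. A depth 3 network has two hidden layers and an affine output. Its width is the size of the larger hidden layer. Biases count as weights.

\subsection{Formal construction}\label{subsec:construction}

Set $n=\lfloor(d-1)/1606\rfloor$ and $m=800n$. The first ingredient is a sparse matrix that preserves Hamming distances, but whose outputs look uniform when only a small fraction of them is inspected.

\begin{lemma}\label{lem:code}
There are absolute constants $\Delta\ge1$ and $\gamma>0$, and a matrix $G\in\Z_{\ge0}^{m\times2n}$, such that:
\begin{enumerate}
\item[(a)] Every row sum and column sum of $G$ is at most $\Delta$.
\item[(b)] $\wt(Ge)\ge\wt(e)$ for all $e\in\Z^{2n}$.
\item[(c)] If $b$ is uniform on $\{0,1\}^n$, then any $\kappa\coloneqq\lfloor\gamma n\rfloor$ entries of $G(0,b)\bmod4$ are independent and uniform on $\Z_4$.
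\end{enumerate}
\end{lemma}

Let $\rho=10\Delta$, and define the $\Ocal(1)$-Lipschitz map $\Enc:\R^{2n}\to\C^{2n}\times\C^m$ by
\[
\Enc(z)=\Big(\big(\rho\,\omega(z_j)\big)_{j\in[2n]},\ \big(\rho\,\omega((Gz)_r/4)\big)_{r\in[m]}\Big).
\]
Consider the noisy encodings
\begin{equation}\label{eq:tube}
(Y,Z)=\Enc(z)+(v,v'),\qquad z\in[-\tfrac32,\tfrac32]^{2n},\quad v_j,v'_r\in[-1,1]^2\subset\C.
\end{equation}
The noise changes the phase of $Y_j$ by
\begin{equation}\label{eq:theta}
\theta_j=\frac1{2\pi}\operatorname{Arg}\Big(1+\frac{v_j\,\omega(-z_j)}{\rho}\Big),\qquad|\theta_j|\le\frac1{2\rho}.
\end{equation}

\begin{lemma}\label{lem:dec}
There is an $\Ocal(1)$-Lipschitz map $\Dec:\C^{2n}\times\C^m\to\R^{2n}$ such that $\Dec(Y,Z)=z+\theta$ whenever Eq.~\eqref{eq:tube} holds.
\end{lemma}

Fix $k\in[n]$; we will use $k=1$ and $k=n$. Write a \emph{latent} point $a\in\R^d$ as
\[
a=(t,y,s,v,v')\in\R\times\R^n\times\R^n\times\C^{2n}\times\C^m.
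\]
This accounts for $1+1606n$ coordinates. Our map leaves the remaining $\Ocal(1)$ coordinates unchanged, and we omit them from the notation. With $\bar y=\frac1k\sum_{j\le k}y_j$, put
\[
t'=\frac{\sqrt k\,\bar y}{9},\qquad
u_j=\begin{cases}t/\sqrt k+(y_j-\bar y)/9,&j\le k,\\ y_j/9,&k<j\le n,\end{cases}
\qquad z=(u,s),
\]
and define
\begin{equation}\label{eq:T}
(Y,Z)=\Enc(z)+(v,v'),\qquad z'=3\big(z-\Dec(Y,Z)\big),\qquad T(a)=(t',z',Y,Z).
\end{equation}

The vector $(t',u)$ is the image of $(t,y/9)$ under the reflection that exchanges the $t$-axis with the diagonal of the first $k$ other coordinates. The next two steps each add a Lipschitz function of one block of coordinates to another block, so they are bi-Lipschitz and preserve volume. The scalings contribute a determinant of $9^{-n}3^{2n}=1$. Hence $T$ is a volume-preserving, $L$-bi-Lipschitz bijection of $\R^d$, for an absolute constant $L\ge1$.

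Our domain, distribution and target are
\[
Q=[-\sqrt k,\sqrt k]\times[-1,1]^{d-1},\qquad\Omega=T(Q),\qquad\mu=\text{uniform on }\Omega,\qquad f(T(a))=\sin(\pi t/\sqrt k).
\]
The function $f$ is $(\pi L/\sqrt k)$-Lipschitz on $\R^d$, with mean $0$ and variance $1/2$ under $\mu$. For $a\in Q$ we have $|z_j|\le11/9$, so Lemma~\ref{lem:dec} applies and gives $z'=-3\theta$. Enlarging $L$ if necessary, $\Omega$ lies in the ball of radius $L\sqrt d$ about the origin.

\subsection{Assumptions}

\begin{assumption}[Lower bound]\label{asm:lb}
The activation $\sigma$ is Borel measurable, and $|\sigma(x)|\le C_\sigma(1+|x|)^{C_\sigma}$ for some constant $C_\sigma$.
\end{assumption}

Call a depth 2 $\sigma$-network \emph{$c$-small} if its width is at most $e^{cd}$ and at least one of the following holds:
\begin{itemize}
\item $\sigma$ is piecewise linear with finitely many pieces, possibly with jumps;
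\item all its weights have magnitude at most $e^{cd}$.
\end{itemize}
For ReLU and threshold networks, this restricts only the width.

\begin{assumption}[Upper bound]\label{asm:ub}
For every $K\ge2$, every $K$-Lipschitz function $[-K,K]\to[-K,K]$ is uniformly within $1/K$ of a depth 2 $\sigma$-network with width and weights at most $K^{\Ocal(1)}$.
\end{assumption}

This is a polynomial version of the assumption in \citep{eldan,srv}. The ReLU, threshold and logistic activations satisfy both assumptions.

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $\sigma$ satisfy Assumptions~\ref{asm:lb} and~\ref{asm:ub}. There is a $c>0$ such that the following hold for all sufficiently large $d$ and all $\varepsilon\in(0,1)$.
\begin{enumerate}
\item \textbf{The deformed cube.} Let $k=1$, so that $\mu$ is uniform on $T([-1,1]^d)$.
\begin{itemize}
\item Every $1$-Lipschitz function is within $\varepsilon$ in $L_2(\mu)$ of a depth 3 $\sigma$-network of width $d^{\Ocal(1/\varepsilon^2)}$.
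\item The function $f$ is $\Ocal(1)$-Lipschitz, and $\norm{f-\Ncal}_\mu^2\ge\frac12-3e^{-cd}$ for every $c$-small depth 2 $\sigma$-network $\Ncal$.
\end{itemize}
\item \textbf{The unit ball.} Let $k=n$ and $\lambda=1/(L\sqrt d)$. Let $\hat\mu$ be uniform on $\lambda\Omega$, which is a subset of the unit ball.
\begin{itemize}
\item Every $1$-Lipschitz function is within $\varepsilon+d^{-1/2}$ in $L_2(\hat\mu)$ of a depth 3 $\sigma$-network of width $\poly(d,1/\varepsilon)$.
\item The function $\hat f(x)=f(x/\lambda)$ is $\Ocal(1)$-Lipschitz, and $\norm{\hat f-\Ncal}_{\hat\mu}^2\ge\frac12-3e^{-cd}$ for every $c$-small depth 2 $\sigma$-network $\Ncal$.
\end{itemize}
\end{enumerate}
In both cases, the hard target is within $\varepsilon$, uniformly on the support, of a depth 3 $\sigma$-network with width and weights $\poly(d,1/\varepsilon)$.
\end{theorem}

The set $\lambda\Omega$ is a volume-preserving $L$-bi-Lipschitz image of the box $\lambda Q$. This box has one side of constant length, and its other sides have length $\Theta(d^{-1/2})$. On it, every $1$-Lipschitz function is within $d^{-1/2}$ of a $1$-Lipschitz function of the first coordinate, so $\Ocal(1/\varepsilon)$ ReLU neurons give error $\varepsilon+d^{-1/2}$. In the unit ball, then, constant distortion raises the required depth 2 width from a constant to an exponential.

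\begin{corollary}\label{cor}
Let $k=1$, and let $\sigma$ and $c$ be as in Thm.~\ref{thm:main}.
\begin{enumerate}
\item The measure $\mu$ is an $\Ocal(1)$-Lipschitz image of the standard Gaussian, and so has log-Sobolev constant $\Ocal(1)$. Nevertheless, $\norm{f-q}_\mu^2\ge1/2$ for every polynomial $q$ of degree at most $cd$.
\item Each coordinate of $T$ on the cube has a uniform $\varepsilon$-approximation of depth 2 and width $\poly(d,1/\varepsilon)$. Each coordinate of $T^{-1}$ on $\Omega$ has one of depth 3 and width $\poly(d,1/\varepsilon)$. However, every $c$-small depth 2 network has mean squared error greater than $1/5$ on the first coordinate of $T^{-1}$.
\end{enumerate}
\end{corollary}

Appendix~\ref{app:main} derives both statements from the bounds in the next two sections.

\section{Lower Bound}\label{sec:lb}

\begin{theorem}\label{thm:lb}
Let $\sigma$ satisfy Assumption~\ref{asm:lb}. There is a $c>0$ such that, for all sufficiently large $d$ and every $k\in[n]$, the function $f$ is orthogonal in $L_2(\mu)$ to all polynomials of degree at most $cd$. Moreover, every $c$-small depth 2 $\sigma$-network satisfies
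\[
|\E_\mu[f\Ncal]|\le e^{-cd}(1+\norm{\Ncal}_\mu),\qquad\text{and consequently}\qquad\norm{f-\Ncal}_\mu^2\ge\tfrac12-3e^{-cd}.
\]
\end{theorem}

The constant $1/2$ is optimal, since the zero network attains it.

\subsection{Techniques, and proof sketch of Thm.~\ref{thm:lb}}

Take $k=1$ for this discussion. Three coordinates of the input determine $\omega(z_1)$, and $f=\sin(\pi z_1)$ is the imaginary part of one of its square roots. Locally, then, $f$ is a smooth function of three variables. The difficulty is to decide which square root to take.

\subsubsection{Step 1: Hiding the sign from small sets of coordinates}

Condition on the fractional parts of $z$ and on the noise $v$. This fixes every input coordinate outside $Z$, and it fixes $f$ up to a sign. The integer parts of $z$ enter $Z$ through multiplication by $G$ modulo $4$. By Lemma~\ref{lem:code}(c), the integer parts of $s$ make any $\kappa$ entries of $Z$ independent of the sign. This gives exact orthogonality to polynomials of degree $\Omega(d)$. The bits that serve as masks must themselves be recoverable, since otherwise $T$ would not be invertible. Lemma~\ref{lem:code}(b) ensures that they are.

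\subsubsection{Step 2: From small sets of coordinates to a single neuron}

A neuron can read all the coordinates, so we compare the characteristic functions of $Z$ under the two signs. If a frequency vector is large on many coordinates, the noise $v'$ makes both characteristic functions exponentially small. Otherwise, its few large coordinates can be treated exactly, and the rest by a Taylor expansion whose low-order terms agree by Step 1. It follows that every one-dimensional projection has almost the same law under the two signs. This proves the theorem for bounded weights.

\subsubsection{Step 3: From a single neuron to unrestricted weights}

Large neurons may nearly cancel, so their correlations cannot simply be added in absolute value. Following \citet{zhu}, we group neurons with nearby hyperplanes. The contribution of each group is expressed through the values of the entire network on short parallel segments near those hyperplanes. This loses a factor when the hyperplanes pass through a region of small probability. The isoperimetric inequality for $Q$ compensates for the loss: such a hyperplane has little mass on one of its sides, so its neuron is affine on most of $\Omega$.

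\section{Upper Bounds}\label{sec:ub}

\begin{theorem}\label{thm:ub}
Let $\sigma$ satisfy Assumption~\ref{asm:ub}.
\begin{enumerate}
\item Let $k\in[n]$ and $K\ge2$, and let $\phi:[-1,1]\to[-K,K]$ be $K$-Lipschitz. Then $T(a)\mapsto\phi(t/\sqrt k)$ is within $1/K$, uniformly on $\Omega$, of a depth 3 $\sigma$-network with width and weights $\poly(d,K)$. If $k=1$, the same holds with any latent coordinate in place of $t$.
\item If $k=1$ and $\varepsilon\in(0,1)$, then every $1$-Lipschitz function is within $\varepsilon$ in $L_2(\mu)$ of a depth 3 $\sigma$-network of width $d^{\Ocal(1/\varepsilon^2)}$.
\end{enumerate}
\end{theorem}

The first hidden layer removes the noise and computes the phase of each entry of $\Enc(z)$. Since $G$ has a left inverse modulo $4$, sums of these phases give the entries of $z$ modulo $4$. The second hidden layer applies a periodic function. When $k=1$, the same two layers can compute any trigonometric monomial in the latent coordinates, and these monomials suffice to approximate the whole Lipschitz class.

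Our last theorem shows that the deformation in Thm.~\ref{thm:main} cannot be made arbitrarily small.

\begin{theorem}\label{thm:stable}
Let $\sigma$ satisfy Assumption~\ref{asm:ub}. For every $\varepsilon\in(0,1)$ there is a $\delta>0$ with the following property for all $d\ge2$. Suppose that $S:[-1,1]^d\to\R^d$ is such that $S-\mathrm{id}$ is $\delta$-Lipschitz, and let $\nu$ be the image of the uniform distribution under $S$. Then every $1$-Lipschitz function is within $\varepsilon$ in $L_2(\nu)$ of a polynomial of degree $\Ocal(1/\varepsilon^2)$, and of a depth 2 $\sigma$-network of width $d^{\Ocal_\varepsilon(1)}$.
\end{theorem}

Such a map may move points by $\delta\sqrt d$, and may change the density by an exponential factor. An approximation on the cube therefore cannot be reused directly. The proof corrects it by matching the expectations of all its derivatives, as in the construction of Appell polynomials \citep{avram}.

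Three questions remain open. We do not know whether a single $\delta$ works for all accuracies in Thm.~\ref{thm:stable}. We have not removed the weight bound for smooth activations. Finally, our lower bound concerns squared loss, and gives no bound on the classification error of the sign of a depth 2 network.

\begin{thebibliography}{99}

\bibitem[Alon and Spencer(2016)]{alon}
N.~Alon and J.~Spencer. \emph{The Probabilistic Method}. Wiley, fourth edition, 2016.

\bibitem[Avram and Taqqu(1987)]{avram}
F.~Avram and M.~Taqqu. Noncentral limit theorems and Appell polynomials. \emph{Annals of Probability}, 15(2), 1987.

\bibitem[Bartlett et~al.(2019)]{bartlett}
P.~Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{JMLR}, 20, 2019.

\bibitem[Bizeul and Klartag(2025)]{bizeul}
P.~Bizeul and B.~Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.

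\bibitem[Bortolotto et~al.(2026)]{bortolotto}
C.~Bortolotto, F.~Ganacim, and R.~I. Oliveira. Depth separation for neural networks under Gaussian measure. arXiv:2610.28800.

\bibitem[Daniely(2017)]{daniely}
A.~Daniely. Depth separation for neural networks. In \emph{COLT}, 2017.

\bibitem[Dinh et~al.(2014)]{nice}
L.~Dinh, D.~Krueger, and Y.~Bengio. NICE: Non-linear independent components estimation. arXiv:1410.8516.

\bibitem[Eldan and Shamir(2016)]{eldan}
R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. In \emph{COLT}, 2016.

\bibitem[Gaussian-rate(2026)]{gaussianrate}
Gaussian-rate polynomial approximation for strongly log-concave measures. Preprint, arXiv:2612.44755.

\bibitem[Gopalan et~al.(2018)]{gkm}
P.~Gopalan, D.~Kane, and R.~Meka. Pseudorandomness via the discrete Fourier transform. \emph{SIAM Journal on Computing}, 47(6), 2018.

\bibitem[Haramaty et~al.(2018)]{hlv}
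E.~Haramaty, C.~H. Lee, and E.~Viola. Bounded independence plus noise fools products. \emph{SIAM Journal on Computing}, 47(2), 2018.

\bibitem[Holmgren and Wein(2021)]{holmgren}
J.~Holmgren and A.~Wein. Counterexamples to the low-degree conjecture. In \emph{ITCS}, 2021.

\bibitem[Hsu et~al.(2021)]{hsu}
D.~Hsu, C.~Sanford, R.~Servedio, and E.~V. Vlatakis-Gkaragkounis. On the approximation power of two-layer networks of random ReLUs. In \emph{COLT}, 2021.

\bibitem[Lov\'asz and Simonovits(1993)]{ls}
L.~Lov\'asz and M.~Simonovits. Random walks in a convex body and an improved volume algorithm. \emph{Random Structures \& Algorithms}, 4(4), 1993.

\bibitem[Mahabadi et~al.(2018)]{mahabadi}
S.~Mahabadi, K.~Makarychev, Y.~Makarychev, and I.~Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. In \emph{STOC}, 2018.

\bibitem[Mossel et~al.(2006)]{mst}
E.~Mossel, A.~Shpilka, and L.~Trevisan. On $\varepsilon$-biased generators in $\mathrm{NC}^0$. \emph{Random Structures \& Algorithms}, 29(1), 2006.

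\bibitem[Pareek and Risteski(2021)]{pareek}
D.~Pareek and A.~Risteski. The effects of invertibility on the representational complexity of encoders in variational autoencoders. arXiv:2107.04652.

\bibitem[Safran(2026)]{safran26}
I.~Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.

\bibitem[Safran, Eldan and Shamir(2019)]{ses}
I.~Safran, R.~Eldan, and O.~Shamir. Depth separations in neural networks: What is actually being separated? In \emph{COLT}, 2019.

\bibitem[Safran, Reichman and Valiant(2025)]{srv}
I.~Safran, D.~Reichman, and P.~Valiant. Depth separations in neural networks: Separating the dimension from the accuracy. In \emph{COLT}, 2025. arXiv:2402.07248.

\bibitem[Siegel(2004)]{siegel}
A.~Siegel. On universal classes of extremely random constant-time hash functions. \emph{SIAM Journal on Computing}, 33(3), 2004.

\bibitem[Zhu and Ren(2026)]{zhu}
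Z.~Zhu and J.~Ren. Depth separation and sharp approximation bounds under product distributions. arXiv:2612.41251.

\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{Proofs of Lemmas~\ref{lem:code} and~\ref{lem:dec}}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Assign each row a \emph{home} column, so that each of the $2n$ columns is the home of $400$ rows. Give each row ten \emph{slots}, five of value $1$ and five of value $2$. Give each of the last $n$ columns $8000$ sockets, and match the $10m=8000n$ slots to the sockets. Let $M_{rj}$ be the total value of the slots of row $r$ matched to column $j$. We obtain $G$ from $M$ by adding a bit $\xi_r\in\{0,1\}$ to the home entry of each row $r$. Property (a) holds with $\Delta=16400$. We first choose the matching so that (c) holds for all $\xi$, and then choose $\xi$ to obtain (b).

\paragraph{Property (c).}
Take a uniformly random matching. For a set $I$ of $\ell\le m/2$ rows, reveal the columns of its $10\ell$ slots one at a time. Call a slot a \emph{repeat} if its column has already appeared. Given the past, this has probability at most $10\ell\cdot8000/(5m)=20\ell/n$. The probability that some set of $\ell$ rows has at least $2\ell$ repeats is therefore at most
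\[
\binom m\ell2^{10\ell}\Big(\frac{20\ell}n\Big)^{2\ell}\le\Big(\frac{C\ell}n\Big)^\ell
\]
for an absolute constant $C\ge1$. Set $\gamma=1/(3C)$. The sum of these bounds over $1\le\ell\le\gamma n$ is less than $1$, so we can fix a matching for which none of these events occurs.

Let $h\in\Z_4^m$ have support $I$ of size $\ell\in[1,\gamma n]$. Fewer than $4\ell$ slots of $I$ share a column with another slot of $I$. Of the remaining slots, at most $\ell$ lie in the home column of a row of $I$. On the other hand, each row $r\in I$ has five slots whose value times $h_r$ equals $2$ modulo $4$. These are the slots of value $2$ if $h_r$ is odd, and those of value $1$ if $h_r=2$. One of these $5\ell$ slots is of neither exceptional kind. Its column $j>n$ satisfies $(G^\top h)_j\equiv2\pmod4$, for every $\xi$. Averaging over the corresponding bit of $b$ gives
\[
\E_b\,\omega\big(\inner{h,G(0,b)}/4\big)=0.
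\]
All nontrivial characters supported on at most $\gamma n$ rows thus have mean zero, which is (c).

\paragraph{Property (b).}
Call two columns adjacent if they occur in a common row, through a slot or as its home. This graph has maximum degree at most $84000$. Choose the bits $\xi_r$ independently and uniformly. For $e\in\Z_4^{2n}$ with connected support of size $\ell\ge1$, let $B_e$ be the event that $(Ge)_r\ne0$ for fewer than $\ell$ of the $400\ell$ rows whose home is in that support. For each such row, the two values of $\xi_r$ give different values of $(Ge)_r$. These entries are therefore independently nonzero with probability at least $1/2$, and Hoeffding's inequality gives $\Pr[B_e]\le\exp(-50\ell)$.

We apply the local lemma \citep[Lemma~5.1.1]{alon}. It states that all the events can be avoided if there are $x_e\in[0,1)$ with $\Pr[B_e]\le x_e\prod_{e'}(1-x_{e'})$, where $e'$ ranges over the neighbors of $e$ in a dependency graph. Here we may take neighbors to be vectors with intersecting supports. Put $x_e=\exp(-25\ell)$. In a graph of maximum degree $D$, a vertex belongs to at most $(3D)^\ell$ connected sets of size $\ell$. Hence the sum of $x_{e'}$ over vectors whose support contains a given column is at most
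\[
\sum_{\ell\ge1}\big(9\cdot84000\cdot\exp(-25)\big)^\ell\le1.
\]
The product in the local lemma is then at least $\exp(-2\ell)$, so its condition holds.

Fix $\xi$ avoiding all the events. Given any $e\in\Z_4^{2n}$, split its support into connected components. A row whose home is in one component involves no column of another. Adding the counts over the components proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
In Eq.~\eqref{eq:tube} we have $Y_j/|Y_j|=\omega(z_j+\theta_j)$. Similarly, $Z_r/|Z_r|=\omega((Gz)_r/4+\theta'_r)$ with $|\theta'_r|\le1/(2\rho)$. We use two elementary facts: radial projection onto the unit circle is $1$-Lipschitz outside the unit disc, and $|\omega(x)-1|\ge4\operatorname{dist}(x,\Z)$.

Take two instances of Eq.~\eqref{eq:tube}, marking the second by tildes, and write
\[
(z+\theta)-(\tilde z+\tilde\theta)=e+\zeta,\qquad e\in\Z^{2n},\quad|\zeta_j|\le\tfrac12.
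\]
Then $|e_j|\le3$, and the two facts give $\norm\zeta\le\norm{Y-\tilde Y}/4$. The difference between the phases of $Z_r$ and $\tilde Z_r$ equals $(Ge)_r/4+(G\zeta)_r/4$, up to an error of at most $(\Delta/4+1)/\rho\le1/8$. If $(Ge)_r\not\equiv0\pmod4$, the first term is at distance at least $1/4$ from $\Z$, and so
\[
|(G\zeta)_r|+|Z_r-\tilde Z_r|\ge\tfrac12.
\]
By Lemma~\ref{lem:code}(a), the operator norm of $G$ is at most $\Delta$. Using Lemma~\ref{lem:code}(b),
\[
\norm e\le3\sqrt{\wt(e)}\le3\sqrt{\wt(Ge)}\le6\Delta\norm\zeta+6\norm{Z-\tilde Z}.
\]
Thus $z+\theta$ is a well-defined, $\Ocal(1)$-Lipschitz function of $(Y,Z)$ on the set of noisy encodings. Kirszbraun's theorem extends it to the whole space with the same constant.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:lb}}

We first show that bounded independence and noise make all one-dimensional projections indistinguishable.

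\begin{lemma}\label{lem:tv}
Let $\kappa'\ge8$, and let $A^0,A^1$ be random vectors in $(\R^2)^{m'}$. Suppose that each has $\kappa'$-wise independent entries, and that $A^0_r$ and $A^1_r$ have the same law, with mean zero and norm at most $\rho$. Let $W$ be independent of them and uniform on $[-\beta,\beta]^{2m'}$, where $\beta\in[\frac12,1]$. Then, for every $w$, the total variation distance between $\inner{w,A^0+W}$ and $\inner{w,A^1+W}$ is at most $\Ocal(\sqrt{m'})\,e^{-\Omega(\kappa')}$.
\end{lemma}

\begin{proof}
The difference between the characteristic functions of the two vectors is
\[
D(w)=\E e^{\ii\inner{w,W}}\cdot\big(\E e^{\ii\inner{w,A^0}}-\E e^{\ii\inner{w,A^1}}\big).
\]
Let $V=\sum_r\min\{\norm{w_r}^2,1\}$, where $w_r\in\R^2$, and let $\alpha\le1/4$ be a small absolute constant. Since $|\sin x/x|\le\exp(-\Omega(\min\{x^2,1\}))$, the first factor has modulus $e^{-\Omega(V)}$. This bounds $|D(w)|$ by $2e^{-\Omega(\kappa')}$ when $V\ge\alpha\kappa'$.

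Suppose that $V<\alpha\kappa'$. The set $J=\{r:\norm{w_r}>1\}$ has at most $\kappa'/4$ elements. Choose an even integer $\ell\in[\kappa'/4,\kappa'/2]$, and put $S_b=\sum_{r\notin J}\inner{w_r,A^b_r}$ for $b\in\{0,1\}$. In $\E e^{\ii\inner{w,A^b}}$, replace the factor $e^{\ii S_b}$ by its Taylor polynomial of degree $\ell-1$. The result is a sum of expectations that each involve at most $|J|+\ell\le\kappa'$ entries, so it does not depend on $b$. The replacement error is at most $\E S_b^\ell/\ell!$. This moment is the same as for fully independent entries, for which $S_b$ is sub-Gaussian with variance proxy $\rho^2V$. Therefore
\[
\frac{\E S_b^\ell}{\ell!}\le\Big(\frac{C\rho^2\alpha\kappa'}{\ell}\Big)^{\ell/2}\le2^{-\ell},
\]
where $C$ is absolute and $\alpha$ is small enough. In both cases $|D(w)|\le\delta\coloneqq2e^{-\Omega(\kappa')}$.

To bound the total variation distance, we may assume $\norm w=1$. Some coordinate of $w$ has magnitude at least $1/\sqrt{2m'}$, so $|D(xw)|\le\min\{\delta,\Ocal(\sqrt{m'})/|x|\}$ for $x\in\R$. Hence $\int|D(xw)|^2dx=\Ocal(\sqrt{m'}\delta)$. Both projections have densities supported in a common interval of length $\Ocal(\sqrt{m'})$. By Plancherel and Cauchy--Schwarz, their $L_1$ distance is $\Ocal(\sqrt{m'\delta})$.
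\end{proof}

To handle unrestricted weights, we will need a version of $f$ that vanishes near the boundary of $\Omega$. We remove the boundary in a way that keeps the masks exactly uniform. For $\tau\in[0,1/4]$, let
\[
Q^\tau=\{a\in(1-\tau)Q:\ |t|\ge\tau\sqrt k,\ |s_j|\ge\tau\text{ for all }j\},\qquad h_\tau=f\cdot\mathbf 1_{T(Q^\tau)}.
\]
Then $h_0=f$ on $\Omega$, and $\mu(T(Q^\tau))\ge1-2d\tau$.

\begin{proposition}\label{prop:neuron}
There is a $\delta_0=e^{-\Omega(d)}$ such that, for every $\tau\in[0,1/4]$:
\begin{enumerate}
\item $\E_\mu[h_\tau q]=0$ for every polynomial $q$ of degree at most $\kappa$.
\item $|\E_\mu[h_\tau(x)\,\phi(\inner{w,x})\,q(x)]|\le\delta_0$ for every $w\in\R^d$, every Borel $\phi:\R\to[-1,1]$, and every monomial $q$ of degree at most $2$.
\end{enumerate}
\end{proposition}

\begin{proof}
It suffices to prove the claims with $f$ in place of $h_\tau$, for $x=T(a)$ with $a$ uniform on $Q^\tau$. We can write
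\[
t/\sqrt k=t_0-b_0,\qquad s=s_0-b,
\]
where $(t_0,s_0)$ is uniform on $[\tau,1-\tau]^{1+n}$ and $(b_0,b)$ is uniform on $\{0,1\}^{1+n}$. These are independent of each other and of the remaining latent coordinates. Condition on everything except $b_0$, $b$ and $v'$. Then
\[
f=(-1)^{b_0}\sin(\pi t_0),\qquad z=z_0-(b_0\mathbf 1_k,b),
\]
where $z_0$ is fixed and $\mathbf 1_k\in\{0,1\}^n$ is the indicator of $[k]$.

The coordinate $t'$ is fixed. So are $Y$ and $z'=-3\theta$, since they depend on $z$ only modulo $1$. The remaining coordinates are $Z=A+v'$, where
\[
A_r=\rho\,\omega\big((Gz_0)_r/4\big)\,\omega\big(-(G(b_0\mathbf 1_k,b))_r/4\big).
\]
For either value of $b_0$, Lemma~\ref{lem:code}(c) shows that the $A_r$ are $\kappa$-wise independent. Each is uniform on the four points $\rho\,\omega((Gz_0)_r/4)\cdot\{\pm1,\pm\ii\}$, which do not depend on $b_0$ and have mean zero. Any $\kappa$ coordinates of $x$ are thus independent of $b_0$, which proves the first claim.

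For the second claim, condition also on $(A_r,v'_r)$ for the at most two indices $r$ that occur in $q$. The bit $b_0$ is still uniform, and $q(x)$ is now a constant of magnitude at most $L^2d$. Given $b_0$, the other $A_r$ are $(\kappa-2)$-wise independent, with unchanged marginals. Lemma~\ref{lem:tv}, with $\beta=1-\tau$, bounds the conditional expectation by $\poly(d)e^{-\Omega(\kappa)}=e^{-\Omega(d)}$.
\end{proof}

The next proposition handles cancellation between neurons. Its proof is a self-contained version of the translated-lines argument of \citet{zhu}, combined with the following isoperimetric inequality \citep{ls}. If a convex body of diameter $D$ is partitioned into measurable sets $S^-,S,S^+$, then
\begin{equation}\label{eq:iso}
\vol(S)\ge\frac{\operatorname{dist}(S^-,S^+)}{D}\min\{\vol(S^-),\vol(S^+)\}.
\end{equation}

\begin{proposition}\label{prop:relu}
There is an absolute constant $C$ such that, for every $P\ge d$ and every depth 2 ReLU network $\Ncal$ of width at most $P$,
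\[
|\E_\mu[f\Ncal]|\le\big(P^C\sqrt{\delta_0}+5\sqrt{d/P}\big)\norm\Ncal_\mu.
\]
\end{proposition}

\begin{proof}
Write $A\lesssim B$ if $A\le P^{\Ocal(1)}B$ with an absolute exponent. Put
\[
\tau=1/P,\qquad\eta=\tau/(10L),\qquad h=h_\tau,\qquad\Omega'=T((1-\tau)Q).
\]
The function $h$ is supported in $\Omega'$. Since $T^{-1}$ is $L$-Lipschitz on $\R^d$, every point within distance $10\eta$ of $\Omega'$ belongs to $\Omega$.

\paragraph{Parametrizing the neurons.}
A neuron whose hyperplane misses the ball of radius $L\sqrt d$ is affine on $\Omega$. Choose a unit vector whose inner product with each remaining unit normal has magnitude $\gtrsim1$; a random one works with positive probability. Use orthogonal coordinates $x=(p,\xi)\in\R^{d-1}\times\R$, with $\xi$ along this vector. On $\Omega$ we then have
\[
\Ncal(p,\xi)=(\text{an affine function})+\sum_jc_j\relu{\xi-\psi_j(p)}.
\]
Here the $\psi_j$ are at most $P$ distinct affine functions. We identify an affine function on $\R^{d-1}$ with its coefficient vector in $\R^d$. Then $\norm{\psi_j}\le B$ for some $1\le B\lesssim1$. We have no bound on the $c_j$.

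Let $H(x)$ be the average of $\relu{x+x'}$ over $x'\in[-\eta,\eta]$. Let $\bar\Ncal$ be the same average of translates of $\Ncal$ in the $\xi$ direction, and define
\[
g(\psi)=\E_\mu\big[h(p,\xi)\,H(\xi-\psi(p))\big].
\]
Since $h$ is orthogonal to affine functions,
\begin{equation}\label{eq:sum}
\E_\mu[h\bar\Ncal]=\sum_jc_jg(\psi_j).
\end{equation}
The measure $\mu$ has a density and $H''=\mathbf 1_{[-\eta,\eta]}/(2\eta)$ almost everywhere, so $g$ is $C^2$. Its first and second partial derivatives are obtained, up to sign, by replacing $H$ with $H'$ or $H''$ and inserting a monomial in $p$ of degree at most $2$. By Proposition~\ref{prop:neuron}, $g$ and these derivatives are $\lesssim\delta_0$ in magnitude whenever $\norm\psi\le B+1$.

\paragraph{Grouping nearby neurons.}
Let $U_i$ be the ball of radius $\eta/(1+L\sqrt d)$ about $\psi_i$. For $\psi\in U_i$ we have $|\psi(p)-\psi_i(p)|\le\eta$ throughout $\Omega$. Choose a smooth $\chi_i:\R^d\to[0,1]$ supported in $U_i$, with $\chi_i(\psi_i)=1$ and $\norm{\chi_i}_{C^2}\lesssim1$. Set
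\[
g_i=g\,\chi_i\prod_{j<i}(1-\chi_j).
\]
Then $\sum_ig_i=g\cdot(1-\prod_i(1-\chi_i))$, which agrees with $g$ at every $\psi_j$.

Partition $\Omega'$ into the slab $S_i=\{|\xi-\psi_i(p)|\le2\eta\}\cap\Omega'$ and the parts $S_i^+$ and $S_i^-$ above and below it. For $\psi\in U_i$, the functions $H,H',H''$ vanish at $\xi-\psi(p)$ on $S_i^-$. Hence $g$ and its first two derivatives are $\lesssim\mu(S_i)+\mu(S_i^+)$ on $U_i$. Since $H(x)=x+H(-x)$ and $h$ is orthogonal to affine functions, the same bound holds with $S_i^-$ in place of $S_i^+$.

The sets $T^{-1}(S_i^+)$ and $T^{-1}(S_i^-)$ are at distance $\gtrsim1$. Applying Eq.~\eqref{eq:iso} to $(1-\tau)Q$ gives $\min\{\mu(S_i^+),\mu(S_i^-)\}\lesssim\mu(S_i)$. Consequently,
\begin{equation}\label{eq:gi}
\norm{g_i}_{C^2}\lesssim\min\{\delta_0,\mu(S_i)\}\le\sqrt{\delta_0\,\mu(S_i)}.
\end{equation}
In particular, $g_i=0$ if $\mu(S_i)=0$. For every other $i$, we will show that
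\begin{equation}\label{eq:local}
\Big|\sum_jc_jg_i(\psi_j)\Big|\lesssim\norm{g_i}_{C^2}\,\frac{\norm\Ncal_\mu}{\sqrt{\mu(S_i)}}.
\end{equation}

\paragraph{Choosing parallel segments.}
Draw $(\bar p,\xi_0)$ uniformly from $S_i$. Obtain $p_0$ by adding to $\bar p$ an independent uniform vector in $[-\eta',\eta']^{d-1}$, where $\eta'=\eta/(2d(B+1))$. An affine function $\psi$ with $\norm\psi=1$ either has a partial derivative of magnitude $\gtrsim1$, or has magnitude at least $1/2$ on the ball of radius $L\sqrt d+1$. In both cases $\Pr[|\psi(p_0)|\le x]\lesssim x$ for all $x>0$. By a union bound, there is a deterministic $\epsilon\gtrsim1$ such that, with probability at least $3/4$,
\begin{equation}\label{eq:generic}
|\psi_j(p_0)-\psi_{j'}(p_0)|\ge2\epsilon\norm{\psi_j-\psi_{j'}}\qquad\text{for all }j,j'.
\end{equation}
Let $\zeta=\min\{\eta',\epsilon,\eta/(4PB)\}$. For $l\in[d-1]$, obtain $p_l$ by adding $\zeta$ to the $l$th coordinate of $p_0$. Put $I=[\xi_0-5\eta,\xi_0+5\eta]$.

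We have $\norm{p_l-\bar p}\le\eta/(B+1)$ for $0\le l<d$. Thus, for fixed $|x|\le5\eta$, the point $(p_l,\xi_0+x)$ is a uniform point of $S_i$ plus an independent shift of length at most $6\eta$. Every such translate of $S_i$ lies in $\Omega$, so Cauchy--Schwarz gives $\E|\Ncal(p_l,\xi_0+x)|\le\norm\Ncal_\mu/\sqrt{\mu(S_i)}$. By Markov's inequality, we can fix a realization that satisfies both Eq.~\eqref{eq:generic} and
\begin{equation}\label{eq:lines}
\sum_{l=0}^{d-1}\int_I|\Ncal(p_l,\xi)|\,d\xi\lesssim\frac{\norm\Ncal_\mu}{\sqrt{\mu(S_i)}}.
\end{equation}
Moreover, every $\psi\in U_i$ satisfies
\begin{equation}\label{eq:support}
|\psi(p_l)-\xi_0|\le|\psi(p_l)-\psi(\bar p)|+|\psi(\bar p)-\psi_i(\bar p)|+|\psi_i(\bar p)-\xi_0|\le4\eta.
\end{equation}

\paragraph{Testing the network on the segments.}
Use $(\psi(p_0),\dots,\psi(p_{d-1}))$ as coordinates on the space of affine functions. This linear change of coordinates and its inverse have norm $\lesssim1$. Order the $\psi_j$ by their values at $p_0$. By Eq.~\eqref{eq:generic} and $\zeta\le\epsilon$, every coordinate increases by at least $\epsilon\norm{\psi_{j+1}-\psi_j}$ from $\psi_j$ to $\psi_{j+1}$.

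Join these points, in order, by a polygonal path $\Gamma$. Extend it at both ends by rays parallel to $(1,\dots,1)$, so that every coordinate increases from $-\infty$ to $\infty$ along it. Let $\Gamma_l(\xi)$ be the point of $\Gamma$ whose $l$th coordinate is $\xi$. Each $\Gamma_l$ has Lipschitz constant $\lesssim1$. Define
\[
\Phi_l(\xi)=\int_{-\infty}^\xi(\partial_lg_i)(\Gamma_l(x))\,dx.
\]
Integrating the gradient of $g_i$ along $\Gamma$ gives
\begin{equation}\label{eq:interp}
g_i(\psi_j)=\sum_{l=0}^{d-1}\Phi_l(\psi_j(p_l))\qquad\text{for every }j.
\end{equation}
The derivative $\Phi_l'$ is Lipschitz, and $\Phi_l,\Phi_l',\Phi_l''$ are all $\lesssim\norm{g_i}_{C^2}$ in magnitude. By Eq.~\eqref{eq:support}, $\Phi_l$ vanishes to the left of $\xi_0-4\eta$.

We next make these functions compactly supported. For each $j$, the values $\psi_j(p_0),\dots,\psi_j(p_{d-1})$ lie in an interval of length $2\zeta B\le\eta/(2P)$. Hence $[\xi_0+4\eta,\xi_0+5\eta]$ contains an open interval $J$, of length at least $\eta/(2P+2)$, that avoids all these intervals. Multiply every $\Phi_l$ by a smooth cutoff, of $C^2$ norm $\lesssim1$, that equals $1$ to the left of $J$ and $0$ to its right. The derivative bounds are preserved, and so is Eq.~\eqref{eq:interp}. Indeed, if the values of $\psi_j$ lie to the left of $J$, nothing changes. If they lie to the right, both sides are zero, by Eq.~\eqref{eq:support}.

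Now $\Phi_l$ is supported in $I$. Integration by parts shows that $\Phi_l''$ is orthogonal to affine functions, and that $\int\Phi_l''(\xi)\relu{\xi-x}d\xi=\Phi_l(x)$ for all $x\in\R$. Therefore
\[
\sum_jc_jg_i(\psi_j)=\sum_{l=0}^{d-1}\int_I\Phi_l''(\xi)\,\Ncal(p_l,\xi)\,d\xi.
\]
Together with Eq.~\eqref{eq:lines}, this proves Eq.~\eqref{eq:local}.

\paragraph{Conclusion.}
Summing Eq.~\eqref{eq:local} over $i$, and using Eqs.~\eqref{eq:sum} and~\eqref{eq:gi}, we get $|\E_\mu[h\bar\Ncal]|\lesssim\sqrt{\delta_0}\norm\Ncal_\mu$. Let $\bar h$ be the average of translates of $h$, defined as for $\bar\Ncal$. It is supported in $\Omega$, where $\mu$ has constant density, so $\E_\mu[h\bar\Ncal]=\E_\mu[\bar h\Ncal]$.

If $x\in T(Q^{2\tau})$, the ball of radius $\eta$ about $x$ lies in $T(Q^\tau)$, and so $|\bar h(x)-f(x)|\le\pi L\eta\le\tau$. The rest of $\Omega$ has measure at most $4d\tau$, and there $|\bar h-f|\le2$. Thus $\norm{\bar h-f}_\mu\le5\sqrt{d/P}$, and Cauchy--Schwarz completes the proof.
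\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lb}]
Orthogonality to polynomials is the first part of Proposition~\ref{prop:neuron}, with $\tau=0$.

Suppose that the width and weights of $\Ncal$ are at most $e^{cd}$. By Assumption~\ref{asm:lb}, each neuron, including its output weight, is bounded on $\Omega$ by $\poly(d)e^{\Ocal(cd)}$. The second part of Proposition~\ref{prop:neuron} gives $|\E_\mu[f\Ncal]|\le\poly(d)e^{\Ocal(cd)}\delta_0\le e^{-cd}$ for small enough $c$.

For ReLU networks, take $P=\delta_0^{-1/(4C)}$ in Proposition~\ref{prop:relu}. For small enough $c$, this gives $|\E_\mu[f\Ncal]|\le e^{-cd}\norm\Ncal_\mu$ whenever the width is at most $e^{2cd}$. Since $\mu$ has a density, a piecewise linear neuron is an $L_2(\mu)$ limit of ReLU networks of width $\Ocal(1)$. The inequality is preserved under such limits, so it holds for piecewise linear $\sigma$-networks of width at most $e^{cd}$.

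Finally, writing $x=\norm\Ncal_\mu$, we have $\norm{f-\Ncal}_\mu^2\ge\frac12-2e^{-cd}(1+x)+x^2\ge\frac12-3e^{-cd}$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:ub}}

We start with a standard fact about functions of a bounded number of variables.

\begin{lemma}\label{lem:few}
Let $\sigma$ satisfy Assumption~\ref{asm:ub}, and let $K\ge2$. Every $K$-Lipschitz function from a subset of $[-K,K]^\ell$ to $[-K,K]$ is uniformly within $1/K$ of a depth 2 $\sigma$-network with width and weights $K^{\Ocal_\ell(1)}$.
\end{lemma}

\begin{proof}
Extend the function to $\R^\ell$ with the same range and Lipschitz constant. Multiply it by a cutoff that equals $1$ on $[-K,K]^\ell$ and is supported in $[-2K,2K]^\ell$, and extend the result periodically. A Fej\'er mean of order $K^{\Ocal_\ell(1)}$ approximates it uniformly within $1/(2K)$. This mean is a sum of $K^{\Ocal_\ell(1)}$ terms $c\cos(\inner{w,x}+b)$, with $|c|,\norm w\le K^{\Ocal_\ell(1)}$. Apply Assumption~\ref{asm:ub} to each term.
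\end{proof}

Call a function on $\Omega$ \emph{local} if it is an $\Ocal(1)$-Lipschitz function of $\Ocal(1)$ coordinates of the input $x=T(a)$. A \emph{local phase} is a local function with values in the unit circle. The next lemma expresses the latent coordinates through local phases.

\begin{lemma}\label{lem:phases}
On $\Omega$, the function $\omega(t/(4\sqrt k))$ is a product of $\Ocal(d)$ local phases. If $k=1$, the same holds for $\omega(a_i/4)$, for every $i\in[d]$.
\end{lemma}

\begin{proof}
Since $z'=-3\theta$, the function $\alpha_j\coloneqq\omega(z_j)=\omega(z'_j/3)\,Y_j/|Y_j|$ is a local phase.

Let $\beta_r=\omega((Gz)_r/4)$. The function $\beta_r^4=\prod_j\alpha_j^{G_{rj}}$ is local by Lemma~\ref{lem:code}(a). Consider two points of $\Omega$, marking the second by tildes. If $|Z_r-\tilde Z_r|\le1$, then $|\beta_r-\tilde\beta_r|\le4/\rho$, and so
\[
|\beta_r^4-\tilde\beta_r^4|=|\beta_r-\tilde\beta_r|\,|\beta_r+\tilde\beta_r|\,|\beta_r^2+\tilde\beta_r^2|\ge|\beta_r-\tilde\beta_r|.
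\]
Otherwise, $|\beta_r-\tilde\beta_r|\le2\le2|Z_r-\tilde Z_r|$. Hence $\beta_r$ is a local phase.

Applying Lemma~\ref{lem:code}(b) to vectors with even entries shows that $G$ is injective modulo $2$. It therefore has a $2n\times2n$ submatrix of odd determinant, and so has a left inverse modulo $4$. For each $j\in[2n]$, this yields integer vectors $h$ and $g$, with entries of magnitude $\Ocal(1)$, such that $\inner{h,Gz}=z_j+4\inner{g,z}$ for all $z$. Thus
\[
\omega(z_j/4)=\prod_r\beta_r^{h_r}\prod_l\alpha_l^{-g_l}
\]
is a product of $\Ocal(d)$ local phases.

For $j\le k$, the difference $u_j-u_1$ lies in $[-2/9,2/9]$. It therefore equals $\frac1{2\pi}\operatorname{Arg}(\alpha_j/\alpha_1)$ and is local. The first claim now follows from
\[
t/\sqrt k=u_1+\frac1k\sum_{j\le k}(u_j-u_1).
\]
If $k=1$, the coordinates $s_j$, and $y_j$ for $j\ge2$, are bounded integer multiples of entries of $z$. The remaining latent coordinates are themselves local, since $y_1=9t'$, $v_j=Y_j-\rho\alpha_j$ and $v'_r=Z_r-\rho\beta_r$.
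\end{proof}

The argument function on the circle has no continuous branch. We get around this by averaging over the position of the branch cut.

\begin{lemma}\label{lem:periodic}
Let $\sigma$ satisfy Assumption~\ref{asm:ub}, and let $B,K\ge2$. Suppose that $S:\Omega\to\R$ is such that $\omega(S/4)$ is a product of $B$ local phases. If $\phi:\R\to[-K,K]$ is $K$-Lipschitz and has period $4$, then $\phi\circ S$ is uniformly within $1/K$ of a depth 3 $\sigma$-network with width and weights $\poly(d,B,K)$.
\end{lemma}

\begin{proof}
Write $\omega(S/4)=\prod_{l\le B}\alpha_l$, and partition the unit circle into $M=\lceil4BK^2\rceil$ equal arcs. For each $i\in[M]$, choose an $\Ocal(M)$-Lipschitz function $\Lambda_i$ from the circle to $[0,2]$ such that $\omega(\Lambda_i(\alpha))=\alpha$ outside the $i$th arc. Put $S_i=4\sum_l\Lambda_i(\alpha_l)$. At each point of $\Omega$, we have $S_i\equiv S\pmod4$ for all but at most $B$ indices $i$. Hence
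\[
\Big|\phi(S)-\frac1M\sum_{i=1}^M\phi(S_i)\Big|\le\frac{2KB}M\le\frac1{2K}.
\]
By Lemma~\ref{lem:few}, each $S_i$ is uniformly within $1/(4K^2)$ of a depth 2 network $\hat S_i$ with polynomial width and weights. By Assumption~\ref{asm:ub}, $\phi$ is within $1/(4K)$ on $[-1,8B+1]$ of a univariate depth 2 network $\hat\phi$ with polynomial width and weights. Then
\[
|\hat\phi(\hat S_i)-\phi(S_i)|\le|\hat\phi(\hat S_i)-\phi(\hat S_i)|+K|\hat S_i-S_i|\le\frac1{2K}.
\]
The required depth 3 network is $\frac1M\sum_i\hat\phi(\hat S_i)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:ub}]
For the first part, extend $\phi$ by reflection to a function of period $4$, and apply Lemmas~\ref{lem:phases} and~\ref{lem:periodic}.

For the second part, let $g$ be $1$-Lipschitz. Then $F=g\circ T$ is $L$-Lipschitz on $[-1,1]^d$. Expand $F$ in the orthonormal basis obtained by normalizing the functions $\prod_i\cos(\pi q_i(a_i+1)/2)$, for $q\in\Z_{\ge0}^d$. Its coefficients satisfy
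\[
\frac{\pi^2}4\sum_q\norm q^2F_q^2\le\E\norm{\nabla F}^2\le L^2.
\]
Keeping only the terms with $\norm q^2\le\ell\coloneqq\lceil4L^2/\varepsilon^2\rceil$ leaves an $L_2$ error of at most $\varepsilon/2$. There are at most $(d+1)^\ell$ such terms. The constant term goes into the output bias. Each other term is a sum of at most $2^\ell$ functions
\[
c\cos\big(\tfrac\pi2\inner{q',a}+b\big),\qquad q'\in\Z^d,\quad\sum_i|q'_i|\le\ell,\quad|c|\le L.
\]
By Lemma~\ref{lem:phases}, $\omega(\inner{q',a}/4)$ is a product of $\Ocal(d\ell)$ local phases. Use Lemma~\ref{lem:periodic} to approximate each of these functions within $\varepsilon/(2(2d+2)^\ell)$, and add the resulting networks. The total width is $d^{\Ocal(\ell)}$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:stable}}

\begin{proof}[\unskip\nopunct]
In this proof $a$ is uniform on $[-1,1]^d$, and $\norm\cdot_2$ is the corresponding $L_2$ norm, with the Euclidean norm on the entries of a tensor. Assume $\delta\le1$ and, after a translation, $S(0)=0$. Let $g$ be $1$-Lipschitz. The function $F=g\circ S$ is $2$-Lipschitz. We may assume that it has mean zero, so that $\norm F_2\le2$.

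The coefficients of $F$ in the orthonormal product Legendre basis satisfy
\[
\sum_{\alpha\in\Z_{\ge0}^d}\sum_i\alpha_i(\alpha_i+1)F_\alpha^2\le\sum_i\E\big[(1-a_i^2)(\partial_iF)^2\big]\le4.
\]
Hence the truncation $p$ of $F$ to total degree $\ell=\lceil18/\varepsilon^2\rceil$ satisfies $\norm{F-p}_2\le\varepsilon/3$ and $\norm p_2\le2$.

Differentiation is a bounded operator on univariate polynomials of degree at most $\ell$. Thus every polynomial $p'$ of degree at most $\ell$ satisfies $\norm{\partial_ip'}_2^2\le\Ocal_\ell(1)\sum_{\alpha:\alpha_i>0}(p'_\alpha)^2$. Each $\alpha$ here has at most $\ell$ nonzero entries, so summing over $i$ gives $\norm{\nabla p'}_2\le\Ocal_\ell(1)\norm{p'}_2$. By iteration, $\norm{\nabla^jp}_2=\Ocal_\ell(1)$ for all $j\le\ell$, independently of $d$.

Let $q$ be the polynomial of degree at most $\ell$ determined by
\[
\E\big[(\nabla^jq)(S(a))\big]=\E\big[\nabla^jp(a)\big],\qquad j=0,\dots,\ell.
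\]
These equations determine the homogeneous parts of $q$ one at a time, starting from degree $\ell$. Since $\norm{S(a)}\le2\sqrt d$, they also show that its coefficients have magnitude $d^{\Ocal_\ell(1)}$.

Put $D_j=(\nabla^jq)\circ S-\nabla^jp$. Every $D_j$ has mean zero. Since $D_\ell$ is constant, it vanishes. Writing $R=S-\mathrm{id}$, the chain rule gives, almost everywhere,
\[
\nabla D_j=D_{j+1}(I+\nabla R)+(\nabla^{j+1}p)\nabla R,
\]
where the matrices act on the last index. The operator norm of $\nabla R$ is at most $\delta$. Applying the Poincar\'e inequality to each entry yields
\[
\norm{D_j}_2\le2\norm{D_{j+1}}_2+\delta\norm{\nabla^{j+1}p}_2.
\]
It follows that $\norm{D_0}_2\le\delta\cdot\Ocal_\ell(1)$, which is at most $\varepsilon/3$ for a $\delta$ depending only on $\varepsilon$. Hence $\norm{g-q}_\nu\le2\varepsilon/3$.

Finally, $q$ has at most $(d+1)^\ell$ monomials, each involving at most $\ell$ variables. Applying Lemma~\ref{lem:few} to each gives a depth 2 network of width $d^{\Ocal_\ell(1)}$ that is within $\varepsilon/3$ of $q$ on the ball of radius $2\sqrt d$.
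\end{proof}

\subsection{Proofs of Thm.~\ref{thm:main} and Corollary~\ref{cor}}\label{app:main}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Take $c$ from Thm.~\ref{thm:lb}. The case $k=1$ is contained in Thms.~\ref{thm:lb} and~\ref{thm:ub}.

Let $k=n$. The Lipschitz constant of $\hat f$ is at most $\pi L/(\lambda\sqrt n)=\Ocal(1)$. If $\Ncal$ is $c$-small, then so is $x\mapsto\Ncal(\lambda x)$, and the lower bound follows from Thm.~\ref{thm:lb}. If $g$ is $1$-Lipschitz, then $F(a)=g(\lambda T(a))$ is $d^{-1/2}$-Lipschitz. By the Poincar\'e inequality on each slice of $Q$ with $t$ fixed, $F$ is within $d^{-1/2}$ in $L_2$ of $\E[F\mid t]$. This conditional expectation is a $1$-Lipschitz function of $t/\sqrt n$. After subtracting a constant, the first part of Thm.~\ref{thm:ub} approximates it within $\varepsilon$.

The same part of Thm.~\ref{thm:ub}, with $\phi(x)=\sin(\pi x)$, gives the uniform approximation of both hard targets. Rescaling the input multiplies the weights by at most $L\sqrt d$.
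\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The uniform distribution on the cube is the image of the standard Gaussian under a coordinatewise $1$-Lipschitz map. Composing with $T$ shows that $\mu$ is an $L$-Lipschitz image of the Gaussian, so its log-Sobolev constant is at most $L^2$ times the Gaussian one. The claim about polynomials follows from the orthogonality in Thm.~\ref{thm:lb}.

By Eqs.~\eqref{eq:theta} and~\eqref{eq:T}, and since $z'=-3\theta$, each coordinate of $T$ on the cube is a bounded, $\Ocal(1)$-Lipschitz function of $\Ocal(1)$ latent coordinates. Lemma~\ref{lem:few} therefore approximates it at depth 2. Thm.~\ref{thm:ub} approximates the coordinates of $T^{-1}$ at depth 3.

The first coordinate of $T^{-1}$ is $t$, and $\E_\mu[tf]=1/\pi$. Suppose that a $c$-small network satisfies $\norm{t-\Ncal}_\mu^2\le1/5$. Then $\norm\Ncal_\mu\le2$, and Thm.~\ref{thm:lb} gives
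\[
\frac1\pi\le\norm{t-\Ncal}_\mu\norm f_\mu+|\E_\mu[f\Ncal]|\le\frac1{\sqrt{10}}+3e^{-cd}.
\]
Since $\pi^2<10$, this is impossible for large $d$.
\end{proof}

\end{document}
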